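# Optimal Approximation of Logical Queries in Credal Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Credal sentential decision diagrams* are logic circuits whose gates carry sets of probability mass functions. Mattei et al. showed that the lower and upper probabilities of a conjunction of literals can be computed in polynomial time in any such circuit. We determine how far this extends to other events, assuming P ≠ NP. The event is fixed, as is the tree that the circuit's vtree induces on its variables, while the circuit is the input. We prove that: (i) exact inference is polynomial precisely when the event is a read-once and/or formula along that tree, and otherwise the upper probability cannot be approximated within any factor below two, nor the lower probability within any constant factor; (ii) for every satisfiable event, the approximation threshold of the upper probability equals the worst-case factor by which this probability grows when a circuit is unfolded into a tree; (iii) for monotone events and right-linear trees, the threshold is the least number of such read-once formulae covering the event, so that a union bound is optimal. When the vtree is unrestricted, the optimal factor for "at least $j$ of $k$ variables are true" is exactly $\binom{k-1}{j-1}$. For a monotone event conjoined with an observation of further variables, it is exactly the number of prime implicants. All lower bounds come from one construction, which turns any gap between a circuit and its unfolding into an NP-hardness gap. It also shows that, with a single observed variable, it is NP-hard to tell a lower conditional probability near zero from one near one.

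## 1. Introduction

Probabilistic circuits represent joint distributions in a form that supports fast inference. *Probabilistic sentential decision diagrams* (PSDDs) [2] are circuits of this kind built on a logical representation [3]. They can respect logical constraints, and they can also return the probability of a logical formula [4]. For a formula over a few variables this is immediate: one adds up the probabilities of its models.

Mattei, Antonucci, Mauá, Facchini and Villanueva Llerena [1] replaced the local probabilities of a PSDD with credal sets, obtaining *credal sentential decision diagrams* (CSDDs). Their algorithm for the probability of an observation, that is, of a conjunction of literals, is exact on every circuit. Their algorithm for conditional probabilities is exact on singly connected circuits, and they left the general case open. Lower and upper probabilities are not additive, so neither algorithm evaluates a query as simple as "these two variables disagree". Adding up upper probabilities gives only a union bound.

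Some obstacles are known in neighbouring models. Expectations in credal sum-product networks are NP-hard when a succinctly encoded function is part of the input [5]. Exact conditioning is NP-hard in credal trees with many observed variables [6]. Those trees are easily rewritten as circuits with shared nodes, so the mere hardness of exact conditioning is essentially due to that work; its instances, however, admit an approximation scheme [12]. Related problems about memoryless schedulers of Markov decision processes are also NP-hard [7]. On the positive side, Wijk et al. [8] bound event probabilities in credal networks by letting tied parameters vary independently. The analogous gain in games has been studied as the *value of recall* [9]. To our knowledge, no earlier result identifies the tractable events, or the best possible approximation factor for an intractable one.

In this work we do both, for each fixed event and each fixed arrangement of its variables in the vtree. We obtain: (i) a *dichotomy* for exact inference; (ii) the *approximation threshold* of the upper probability, as a worst-case ratio between a circuit and its unfolding; and (iii) an *explicit value* of this threshold for monotone events on right-linear vtrees. In particular, take a monotone event conjoined with a non-empty observation of other variables, and leave the vtree unrestricted. Running the algorithm of [1] once per prime implicant and adding the results then has the best worst-case factor of any polynomial-time method, unless P = NP.

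The pattern of result (ii), in which every gap of a relaxation becomes a hardness gap, follows Raghavendra's theorem for constraint satisfaction [10]. That theorem starts from the Unique Games Conjecture, whereas our reduction is elementary and starts from hypergraph colouring. The device of testing a random constraint and amplifying by repetition appears in the work of Park and Darwiche [11]. Our approximation algorithm uses geometric rounding as in [12, 13].

The paper is organized as follows. Section 2 gives a small example and Section 3 the background. Section 4 presents the main construction. Sections 5–8 apply it to exact, approximate, monotone and conditional queries. Conclusions are in Section 9, and proofs are in the appendix.

## 2. A Demonstrative Example

Consider two alarms $Y_1$ and $Y_2$. The first rings with probability $1/2$. The second rings with a probability $\theta$ known only to lie in $[0.1,0.9]$. A CSDD for this situation has the root
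$$\{(Y_1,s),(\neg Y_1,s)\},\qquad s=Y_2:[0.1,0.9].$$
Both branches use the same node $s$, and hence the same $\theta$. The alarms therefore disagree with probability $\frac12(1-\theta)+\frac12\theta=\frac12$.

Now give each branch its own copy of $s$. The probability of disagreement becomes $\frac12(1-\theta')+\frac12\theta''$, which ranges over $[0.1,0.9]$.

Conjunctions do not detect this change. In both models, $Y_1\wedge\neg Y_2$ and $\neg Y_1\wedge Y_2$ each have upper probability $0.45$. The union bound thus returns $0.9$, which is right for the second model and too large by a factor $1.8$ for the first.

Here one can see whether $s$ is shared. We will build circuits that behave like one of these two models, and for which deciding which one is NP-hard.

## 3. Background

### 3.1. Credal Sets

A *credal set* (CS) is a closed convex set of probability mass functions (PMFs). We write $\mathbb P[f]$ for the expectation of $f$, and identify an event with its indicator. Distances between PMFs are in total variation. The distance between two product PMFs is at most the sum of the distances between their factors.

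### 3.2. Credal Sentential Decision Diagrams

We use the definitions of [1]. A *vtree* is a full binary tree whose leaves are Boolean variables. It is *right-linear* if every left child is a leaf.

A node of a *sentential decision diagram* (SDD) normalized for a leaf $X$ is one of the terminals $X,\neg X,\top,\bot$. A node normalized for an internal vtree node is a *decision node* $\{(p_i,s_i)\}_i$, representing $\bigvee_i p_i\wedge s_i$. Its *primes* $p_i$ are normalized for the left child and form a partition. Its *subs* $s_i$ are normalized for the right child. As in [1], diagrams need not be canonical: subs may repeat, and distinct nodes may be logically equivalent.

An element $(p_i,s_i)$ is *live* if $s_i$ is satisfiable. A *context* of a node is a path reaching it from the root through live elements. Nodes with a context are also called live. Only they affect probabilities.

A CSDD gives each satisfiable decision node $n$ a local CS $\mathbb K_n$, described by rational linear constraints. Its members are positive on the live elements and zero on the others. A terminal $\top$ carries a rational interval $[l,u]\subset(0,1)$, and a literal carries a point mass.

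Choosing one member of each local CS gives a *compatible* PSDD, whose nodes induce the PMFs
$$\mathbb P_n=\sum_{i\text{ live}}\theta_i\;\mathbb P_{p_i}\otimes\mathbb P_{s_i}.$$
The *strong extension* $\mathbb K(C)$ of a CSDD $C$ is the convex hull of the PMFs induced at the root. The lower and upper expectations over it are $\underline{\mathbb P}_C[f]$ and $\overline{\mathbb P}_C[f]$.

We call a CSDD *ordered* if its vtree is right-linear and all its primes are literals. Its SDD is then an ordered binary decision diagram.

### 3.3. Queries in CSDDs

Let $\boldsymbol Y=(Y_1,\dots,Y_k)$ be some of the variables of a CSDD. Delete the other leaves of the vtree and suppress the nodes left with one child. The resulting vtree over $\boldsymbol Y$ is the *shape* of the CSDD.

**Definition 1 (Query).** A query is a pair $(t,f)$, where $t$ is a vtree over $\boldsymbol Y$ and $f:\{0,1\}^k\to\mathbb Q$. The associated task takes a CSDD $C$ of shape $t$ and asks for $\overline{\mathbb P}_C[f]$ or $\underline{\mathbb P}_C[f]$.

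The query is always fixed, and $C$ may have any number of further variables. An *$r$-approximation* of a quantity $Q\ge0$ is a number $V$ with $Q\le V\le rQ$.

Our reductions start from hypergraph 2-colouring. The input is a hypergraph $H$ with edges of size at most three. The question is whether its vertices can be coloured with two colours so that every edge contains both. This problem is NP-complete, by a result of Lovász [15, problem SP4].

## 4. Unfolding a CSDD

**Definition 2 (Unfolding).** The unfolding $C^*$ of $C$ is the singly connected CSDD that has a separate copy of each node, with the same local CS, for each path from the root to that node.

The copies may all choose the same parameters, so $\mathbb K(C)\subseteq\mathbb K(C^*)$. Let $\mathbb U_n$ be the strong extension of the unfolded sub-CSDD rooted at $n$. For a decision node,
$$\mathbb U_n=\operatorname{conv}\Big\{\sum_i\theta_i\,A_i\otimes B_i:\ \theta\in\mathbb K_n,\ A_i\in\mathbb U_{p_i},\ B_i\in\mathbb U_{s_i}\Big\},\tag{1}$$
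because the sum is affine in each $A_i$ and each $B_i$, and these are chosen independently.

We now interpolate between $C$ and $C^*$. Each node is copied once per context, but a context reaches the copies only through a common *channel* built from a hypergraph $H$. A 2-colouring of $H$ lets the channel deliver each context to its own copy with high probability. If there is no 2-colouring, the copy reached is almost independent of the context, whatever parameters are chosen.

**Theorem 1 (Transfer).** *Let $C$ be a CSDD over $\boldsymbol X$, let $H$ be a hypergraph as above, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in the encodings of $C^*$, $H$ and $\varepsilon$, one can build a CSDD $C_H$, over $\boldsymbol X$ and further variables, that represents the same logical constraint as $C$. The $\boldsymbol X$-marginal $\mathbb L$ of $\mathbb K(C_H)$ satisfies the following.*

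*(a) $\mathbb K(C)\subseteq\mathbb L\subseteq\mathbb K(C^*)$. Moreover, the $\boldsymbol X$-marginal of $\mathbb K((C_H)^*)$ equals $\mathbb K(C^*)$.*

*(b) If $H$ is 2-colourable, every member of $\mathbb K(C^*)$ is within $\varepsilon$ of a member of $\mathbb L$.*

*(c) Otherwise, every member of $\mathbb L$ is within $\varepsilon$ of a member of $\mathbb K(C)$.*

*If $C$ is ordered, so is $C_H$.*

In all our applications $C$ has a constant number of nodes, so the size of $C^*$ is harmless.

**Example 1.** Apply the theorem to the model of Section 2 with $\varepsilon=0.01$. The probability interval for disagreement in $C_H$ either contains $[0.11,0.89]$ or is contained in $[0.49,0.51]$. It is NP-hard to decide which.

## 5. Exact Queries in CSDDs

A shared node causes no difficulty if all its contexts rank its possible distributions in the same way. To express this, let $v$ be a node of $t$. A *section* of $f$ at $v$ is a function of the variables below $v$ obtained by fixing all the other variables of $\boldsymbol Y$.

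**Definition 3 (Conformity).** The function $f$ conforms to $t$ if, at each node of $t$, any two non-constant sections $g,h$ satisfy $h=\alpha+\beta g$ for some $\alpha$ and some $\beta>0$.

Apart from allowing constant sections, this is the *utility independence* of decision analysis [14], required of every subtree of $t$.

Let $f$ be non-constant and conforming. For each node $v$ of the vtree of the input CSDD, let $u_v$ be a non-constant section of $f$ on the query variables below $v$. Put $u_v=0$ if there is none. At the root, $u_v=f$. We show in the appendix that, if $v$ has children $l$ and $r$, then $u_v=\varphi_v(u_l,u_r)$ for a function $\varphi_v$ that is affine and non-decreasing in each argument. This gives the following extension of Algorithm 3 of [1].

> **Algorithm 1.** Upper expectation of a conforming function
>
> **for** each live node $n$, from the terminals to the root, with vtree node $v$:
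>
> - if $n$ is terminal, set $\pi(n)\leftarrow\max_{\mathbb P\in\mathbb K_n}\mathbb P[u_v]$;
> - otherwise, set $\pi(n)\leftarrow\max_{\theta\in\mathbb K_n}\sum_{i\text{ live}}\theta_i\,\varphi_v(\pi(p_i),\pi(s_i))$.
>
> **output** $\pi(\text{root})$.

**Theorem 2.** *If $f$ conforms to $t$, then for every CSDD $C$ of shape $t$, Algorithm 1 returns $\overline{\mathbb P}_C[f]$, and $\overline{\mathbb P}_C[f]=\overline{\mathbb P}_{C^*}[f]$. The same holds for lower expectations, with minima in place of maxima.*

For events, conformity has a syntactic description. A *$t$-formula* is obtained by labelling each leaf of $t$ with a constant or a literal of its variable, and each internal node with $\wedge$ or $\vee$.

**Proposition 1.** *An event conforms to $t$ if and only if it is given by a $t$-formula. It conforms to every vtree if and only if it is a constant, a conjunction of literals or a disjunction of literals.*

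The next result shows that Theorem 2 covers all the tractable queries, unless P = NP.

**Theorem 3.** *Suppose that $f$ does not conform to $t$. On CSDDs of shape $t$, computing $\overline{\mathbb P}_C[f]$ or $\underline{\mathbb P}_C[f]$ is NP-hard, even within some constant additive error. If $f$ is an event, it is also NP-hard to approximate:*

*(a) $\overline{\mathbb P}_C[f]$ within any constant factor $r<2$;*

*(b) $\underline{\mathbb P}_C[f]$ within a factor $2^{N^c}$, where $N$ is the input length and $c>0$ is a constant.*

Thus, if the vtree is unrestricted and P ≠ NP, the only tractable non-constant events are the observations treated in [1] and their negations.

**Example 2.** The event $(Y_1\wedge Y_2)\vee Y_3$ is tractable for the shape $((Y_1,Y_2),Y_3)$. For the shape $(Y_1,(Y_2,Y_3))$ it has the two sections $Y_2\vee Y_3$ and $Y_3$, and Theorem 3 applies.

## 6. Approximate Queries in CSDDs

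Theorem 3 rules out constant-factor approximation of the lower probability of a non-conforming event. Upper probabilities behave differently, and the following quantity governs them.

**Definition 4 (Unfolding gap).** For $f\ge0$ not identically zero,
$$\rho(t,f):=\sup\left\{\frac{\overline{\mathbb P}_{C^*}[f]}{\overline{\mathbb P}_C[f]}:\ C\text{ has shape }t,\ \overline{\mathbb P}_C[f]>0\right\}.$$

Applying Theorem 2 to the single states of $\boldsymbol Y$ gives
$$\overline{\mathbb P}_{C^*}[f]\le\sum_{\boldsymbol y}f(\boldsymbol y)\,\overline{\mathbb P}_C(\boldsymbol y)\le2^k\,\overline{\mathbb P}_C[f].$$
Hence $1\le\rho(t,f)\le2^k$, and the two upper expectations vanish together.

**Theorem 4 (Threshold).** *Fix a query $(t,f)$ with $f\ge0$ not identically zero, and consider CSDDs of shape $t$.*

*(a) A $(\rho(t,f)+\varepsilon)$-approximation of $\overline{\mathbb P}_C[f]$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

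*(b) For every constant $1\le r<\rho(t,f)$, computing an $r$-approximation is NP-hard.*

The algorithm in (a) estimates $\overline{\mathbb P}_{C^*}[f]$ without constructing $C^*$. There are finitely many shapes, so the threshold for unrestricted vtrees is $\max_t\rho(t,f)$.

## 7. Monotone Queries in CSDDs

We now evaluate the threshold. For a satisfiable event $f$, let $\kappa(t,f)$ be the least number of $t$-formulae $f_1,\dots,f_\kappa$ whose disjunction is $f$. By Theorem 2,
$$\overline{\mathbb P}_C[f]\le\overline{\mathbb P}_{C^*}[f]\le\sum_{j=1}^{\kappa}\overline{\mathbb P}_C[f_j]\le\kappa\,\overline{\mathbb P}_C[f].\tag{2}$$
So the union bound is a $\kappa$-approximation, and $\rho\le\kappa$.

An event is *monotone* if changing a variable from false to true never falsifies it. Everything below also applies to events that become monotone after some variables are negated.

A non-constant monotone event is determined by its set $S\subseteq\{0,1\}^k$ of minimal models, which correspond to its prime implicants. This set is an antichain that does not contain the all-zero word $\boldsymbol0$. Write $S_b=\{\boldsymbol y:(b,\boldsymbol y)\in S\}$, regard the empty word as $\boldsymbol0$, and define
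$$c(\emptyset)=0,\qquad c(S)=\begin{cases}\max\{1,c(S_0)\}&\text{if }S_1=\{\boldsymbol0\},\\ c(S_0)+c(S_1)&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 5.** *Let $t$ be the right-linear vtree with order $Y_1,\dots,Y_k$, and let $f$ be a non-constant monotone event with minimal models $S$. Then*
$$\rho(t,f)=\kappa(t,f)=c(S).$$
*Approximating $\overline{\mathbb P}_C[f]$ within any smaller constant factor is NP-hard, even for ordered CSDDs.*

The theorem also determines the threshold for unrestricted vtrees in two natural cases.

**Corollary 1.** *For the following fixed events, the stated approximation factor for the upper probability is achieved in polynomial time on all CSDDs. Every smaller constant factor $r\ge1$ is NP-hard, even for ordered CSDDs.*

*(a) For "at least $j$ of $Y_1,\dots,Y_k$ are true", with $1\le j\le k$, the factor is $\binom{k-1}{j-1}$.*

*(b) For $f\wedge\boldsymbol e$, where $f$ is a non-constant monotone event and $\boldsymbol e$ is a non-empty observation of other variables, the factor is the number of prime implicants of $f$.*

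**Example 3.** The majority of three variables is covered by $Y_1\wedge(Y_2\vee Y_3)$ and $Y_2\wedge Y_3$, and its optimal factor is $2$. For "at least four of seven" the optimal factor is $20$. Conjoining one observed variable raises it to $\binom74=35$.

The shape can matter greatly. For "at least two of $k$", the right-linear threshold is $k-1$. For a shape of height $h$ it is at most $h$. Indeed, for each depth, one $t$-formula states that some node at that depth has a true variable below each of its two children.

Monotonicity cannot be dropped from Theorem 5.

**Theorem 6.** *Let $f=Y_1\oplus\dots\oplus Y_k$ with $k\ge2$. For every $t$, we have $\rho(t,f)=2$ and $\kappa(t,f)=2^{k-1}$.*

## 8. Conditional Queries in CSDDs

Algorithm 4 of [1], used inside a bracketing scheme, computes lower conditional probabilities in singly connected CSDDs [1, Theorem 4]. Its messages are the same on a circuit and on its unfolding. On a general circuit $C$ it therefore computes $\underline{\mathbb P}_{C^*}(x\mid\boldsymbol e)$. Theorem 1 shows that the resulting error can be almost total, and that this cannot be detected efficiently.

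**Theorem 7.** *Fix a rational $\varepsilon\in(0,1/2)$. Given an ordered CSDD, a queried variable $X$ and a single observed variable $E$, it is NP-hard to distinguish*
$$\underline{\mathbb P}(x\mid e)\le\varepsilon\qquad\text{from}\qquad\underline{\mathbb P}(x\mid e)\ge1-\varepsilon.$$
*This holds even when $\underline{\mathbb P}(e)\ge\varepsilon^2/8$ and the value computed by Algorithm 4 of [1] is at most $\varepsilon$.*

Unless P = NP, the open question of [1] on conditional queries thus has a negative answer in a strong form. No polynomial-time algorithm has a worst-case additive error bounded away from that of the constant answer $1/2$.

## 9. Conclusions

We have shown that any gap between a CSDD and its unfolding can be turned into an NP-hardness gap. Assuming P ≠ NP, this identifies the fixed queries that admit exact polynomial-time inference, and it gives the approximation threshold of every fixed non-negative upper expectation. For monotone events on right-linear shapes, a union bound attains the threshold.

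We have no closed formula for $\rho(t,f)$ in general, and majority on balanced shapes is a natural next case. Our hard instances use non-canonical diagrams, many unobserved variables and specially chosen local CSs. We make no claim about canonical diagrams whose CSs are learned from data, or about the robustness of MAP inference.

## Appendix. Proofs

### Switches and channels

Let $m_0,m_1$ be satisfiable nodes normalized for a vtree node $v$. Insert above $v$ a new vtree node, with a fresh variable $Z$ as left child and $v$ as right child. The decision node $\{(\neg Z,m_0),(Z,m_1)\}$ is a *switch*. All switches of one layer use the same $Z$.

We always sum out the fresh variables, so a switch induces a mixture of $\mathbb P_{m_0}$ and $\mathbb P_{m_1}$. A switch is *precise* if its weight is fixed, and *$\eta$-free* if its weight ranges over $[\eta,1-\eta]$.

If $m_0$ and $m_1$ are logically equivalent, the switch is equivalent to both. A precise switch with $m_0=m_1$ changes nothing. We use such switches to *pad* nodes through layers in which they play no role. Unsatisfiable nodes are padded in the same way, without parameters.

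**Lemma 1 (Channel).** *Let $m_1,\dots,m_r$ be satisfiable nodes normalized for the same vtree node, and let $\delta\in(0,1)$ be rational. In time polynomial in $r$ and in the encodings of $H$ and $\delta$, one can build above them layers of switches with top nodes $e_1,\dots,e_r$ such that*
$$\mathbb P_{e_a}=\sum_bW(a,b)\,\mathbb P_{m_b}.$$
*Here $W$ is a stochastic matrix that depends only on the parameters of these switches, and:*

*(i) if $H$ is 2-colourable, some choice of parameters gives $W(a,a)\ge1-\delta$ for all $a$;*

*(ii) otherwise, for every choice, any two rows of $W$ are within distance $\delta$.*

*Proof.* We may assume that $H$ has at least one edge and no empty edge. A *test* is a triple $(a,b,F)$, where $1\le a\le b\le r$ and $F$ is an edge. List all tests, with repetitions, so that the length $M$ of the list is a power of two and at most twice the number of tests. Put
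$$R=4M\lceil\log_2(1/\delta)\rceil,\qquad\eta=\delta/(3R).$$

One *round* consists of three parts.

1. For each $a\le b$ and each vertex $u$, there is an $\eta$-free switch $o(a,b,u)$ over $m_a$ and $m_b$.
2. For each $c\in\{1,\dots,r\}$ and each position in the list, holding a test $(a,b,F)$, there is one node. If $c\in\{a,b\}$, it is the root of its own depth-two tree of $\eta$-free switches. The four leaves of this tree are all the nodes $o(a,b,u)$ with $u\in F$, some repeated. If $c\notin\{a,b\}$, the node is $m_c$, padded.
3. For each $c$, a complete binary tree of precise switches mixes these $M$ nodes uniformly. Its root is the $c$-th top node of the round.

Stack $R$ rounds, using the top nodes of each as the $m_c$ of the next. Then $W$ is the product of the stochastic matrices of the rounds.

(i) Take a proper colouring with colours $0$ and $1$. Let $o(a,b,u)$ give weight $1-\eta$ to $m_a$ if $u$ has colour $0$, and to $m_b$ otherwise. In a test $(a,b,F)$, steer the tree of $a$ towards a vertex of $F$ of colour $0$. If $b\ne a$, steer the tree of $b$ towards a vertex of colour $1$. Each round then has diagonal entries at least $(1-\eta)^3$. Hence $W(a,a)\ge(1-\eta)^{3R}\ge1-\delta$.

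(ii) Fix a round, its parameters, and $a<b$. For each edge $F$, choose a position holding $(a,b,F)$. At that position, the tree of $a$ gives weight at least $1/4$ to some vertex of $F$. Collect one such vertex per edge in a set $T_a$, and define $T_b$ likewise.

Both sets meet every edge. If they were disjoint, colouring $T_a$ with $0$ and all other vertices with $1$ would be proper. So they share a vertex $u$.

The top nodes $a$ and $b$ therefore both reach the same switch $o(a,b,u)$ with probability at least $1/(4M)$. Their rows are thus at distance at most $1-1/(4M)$. The largest distance between two rows of a stochastic matrix, known as Dobrushin's coefficient, is submultiplicative under matrix products [16]. For $W$ it is consequently at most $(1-1/(4M))^R\le\delta$. ∎

### Proof of Theorem 1

Let $\nu$ be the number of nodes in the vtree of $C$. Let $\nu_n$ be the number of nodes in the subtree for which $n$ is normalized, so that $\nu_n=\nu_{p_i}+\nu_{s_i}+1$. Put $\delta=\varepsilon/\nu$.

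*Construction.* Proceed from the terminals upwards. For each live node $n$ and each context $c$ of $n$, we define nodes $m_{n,c}$ and $e_{n,c}$.

If $n$ is terminal, $m_{n,c}$ is a copy of $n$. If $n$ is a decision node, $m_{n,c}$ has local CS $\mathbb K_n$ and live elements $(e_{p_i,ci},e_{s_i,ci})$, where $ci$ extends $c$ by element $i$. Its other elements are padded copies of those of $n$.

The nodes $e_{n,c}$ are the top nodes of a single channel, with precision $\delta$, over all the copies $m_{n,c}$ of $n$. For a literal we omit the channel and put $e_{n,c}=m_{n,c}$. At each vtree node, pad all the $e_{n,c}$ to a common height. The root of $C_H$ is the node $e_{n,c}$ belonging to the root of $C$.

By induction, the copies of $n$ and the switches of its channel are logically equivalent to $n$. Hence primes still form partitions, and $C_H$ is a CSDD for the same constraint. The total number of contexts is at most the number of nodes of $C^*$, which gives the time bound. If $C$ is ordered, no layer is inserted above a left leaf, so $C_H$ is ordered.

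(a) Take a PSDD compatible with $C$, and give every $m_{n,c}$ the parameters of $n$. By induction, all $m_{n,c}$ and $e_{n,c}$ induce $\mathbb P_n$. Thus $\mathbb K(C)\subseteq\mathbb L$.

In $(C_H)^*$, every copy of $m_{n,c}$ or $e_{n,c}$ induces a member of $\mathbb U_n$. This follows by induction from (1) and convexity.

Conversely, let $Q$ be induced by a PSDD compatible with the unfolding at $n$. Below a copy of $e_{n,c}$ in $(C_H)^*$, the copies of the nodes $m_{n,c'}$ are roots of disjoint subtrees. By induction each of them can be made to induce $Q$, and then so does their mixture. This proves the equality in (a), which implies $\mathbb L\subseteq\mathbb K(C^*)$.

In (b) and (c) it suffices, by convexity, to consider PMFs induced by compatible PSDDs.

(b) A PSDD compatible with $C^*$ has parameters $\theta^{n,c}$ and PMFs $Q_{n,c}$. Give $m_{n,c}$ the parameters $\theta^{n,c}$, and set the channels as in Lemma 1(i).

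We claim that $\mathbb P_{e_{n,c}}$ is within $\nu_n\delta$ of $Q_{n,c}$. The error at $m_{n,c}$ is zero for a terminal. For a decision node it is at most $(\nu_n-1)\delta$, by induction. The channel adds at most $\delta$. At the root the error is at most $\varepsilon$.

(c) Fix a PSDD compatible with $C_H$, with parameters $\theta^{n,c}$ at $m_{n,c}$. For a non-literal $n$, let $w_n$ be the first row of its channel matrix, and put
$$\theta^n=\sum_cw_n(c)\,\theta^{n,c}\in\mathbb K_n.$$
These parameters define a PSDD compatible with $C$, with PMFs $Q_n$. We claim that $\mathbb P_{e_{n,c}}$ is within $\nu_n\delta$ of $Q_n$ for all $c$.

For literals the claim is trivial. Otherwise, by Lemma 1(ii), $\mathbb P_{e_{n,c}}$ is within $\delta$ of $\sum_{c'}w_n(c')\mathbb P_{m_{n,c'}}$. For a terminal, this sum is $Q_n$. For a decision node it equals
$$\sum_{c'}w_n(c')\sum_i\theta^{n,c'}_i\;\mathbb P_{e_{p_i,c'i}}\otimes\mathbb P_{e_{s_i,c'i}}.$$
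By induction, this is within $(\nu_n-1)\delta$ of $\sum_i\theta^n_i\,Q_{p_i}\otimes Q_{s_i}=Q_n$. The claim at the root gives (c). ∎

### Proof of Theorem 2

We first construct $\varphi_v$. If $u_v=0$, take $\varphi_v=0$. Otherwise, view $u_v$ as a matrix indexed by the states of the query variables below $l$ and below $r$. Its columns and rows are sections of $f$. They therefore lie in $\operatorname{span}\{1,u_l\}$ and $\operatorname{span}\{1,u_r\}$, respectively. Hence
$$u_v=a+b\,u_l+c\,u_r+d\,u_lu_r=:\varphi_v(u_l,u_r),$$
where coefficients that multiply a zero function are taken to be zero.

If $u_l\ne0$, conformity gives $b+d\,u_r\ge0$ at every state. If $u_l=0$, then $b=d=0$. Symmetrically, $c+d\,u_l\ge0$. So $\varphi_v$ is non-decreasing in each argument on the product of the convex hulls of the ranges of $u_l$ and $u_r$.

In any compatible PSDD,
$$\mathbb P_n[u_v]=\sum_i\theta_i\,\varphi_v\big(\mathbb P_{p_i}[u_l],\mathbb P_{s_i}[u_r]\big).$$
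Choose at each node a maximizer found by the algorithm. By induction, this PSDD has $\mathbb P_n[u_v]=\pi(n)$ at all live nodes simultaneously. By induction and monotonicity, every compatible PSDD has $\mathbb P_n[u_v]\le\pi(n)$. This proves exactness.

The messages are the same in $C$ and $C^*$, so the two upper expectations agree. The argument for minima is identical. ∎

### Proof of Proposition 1

Two non-constant Boolean functions related by a positive affine map are equal. So an event conforms exactly when it has at most one non-constant section at each node.

A section of a $t$-formula at $v$ is constant or equals the subformula at $v$. Hence $t$-formulae conform. Conversely, for a conforming event, the preceding proof shows that $u_v$ is a monotone Boolean function of $u_l$ and $u_r$. It is therefore a constant, one of the two, their conjunction or their disjunction. Induction yields a $t$-formula.

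Constants, conjunctions and disjunctions of literals are $t$-formulae for every $t$. Any other $t$-formula, once its constants are removed, is a read-once formula with an $\wedge$ gate adjacent to an $\vee$ gate. Fixing variables reduces it to $\ell_1\wedge(\ell_2\vee\ell_3)$ or $\ell_1\vee(\ell_2\wedge\ell_3)$, for literals of three distinct variables. It then has two distinct non-constant sections on the variables of $\ell_1$ and $\ell_2$. It does not conform to a vtree in which these two variables are siblings. ∎

### Proof of Theorem 3

Let $g,h$ be sections at a node $v$ that violate Definition 3. They arise from assignments $\boldsymbol z,\boldsymbol z'$ to the other query variables. Let $A,B$ be rational PMFs over the variables below $v$, and let $q\in(0,1)$ and $\eta\in(0,1/2)$ be rational.

*A circuit with a gap.* Every PMF is induced by a PSDD on any given vtree. It suffices to take the complete states of the left variables as primes and, recursively, the conditional PMFs as subs, with $\bot$ for states of probability zero. Represent $A$ and $B$ in this way, with singleton CSs, and put an $\eta$-free switch $s$ over them.

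Now climb from $v$ to the root of $t$. At each step, pair the current node with a node inducing the point mass at $\boldsymbol z$ on the sibling subtree. If the prime of this element is not valid, complete the partition with its negation and the sub $\bot$. Repeat the climb for $\boldsymbol z'$, starting from the same $s$. Join the two results by a precise switch with weights $q$ and $1-q$.

The resulting CSDD $C$ has shape $t$. The expectations of $f$ under the PSDDs compatible with $C^*$ are
$$q\,Q[g]+(1-q)\,Q'[h],\tag{4}$$
where $Q,Q'$ are mixtures of $A$ and $B$ with weights in $[\eta,1-\eta]$. In $C$ the same formula holds with $Q=Q'$.

*General functions.* On vectors $d$ with zero sum, the functionals $\langle d,g\rangle$ and $\langle d,h\rangle$ are non-zero and are not positive multiples of each other. So some rational $d$ has $\langle d,g\rangle>0>\langle d,h\rangle$. Perturbing the uniform PMF by small multiples of $\pm d$ gives $A,B$ with $A[g]>B[g]$ and $A[h]<B[h]$. With $q=1/2$,
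$$\overline{\mathbb P}_C[f]\le\tfrac12\max\{A[g+h],B[g+h]\}<\tfrac12\big(A[g]+B[h]\big).$$
As $\eta\to0$, the value $\overline{\mathbb P}_{C^*}[f]$ tends to the right-hand side. A small fixed $\eta$ thus gives a constant gap between $C$ and $C^*$. Theorem 1, with a small fixed $\varepsilon$, turns it into NP-hardness within a constant additive error. For lower expectations, apply this to $-f$.

*Events.* Since $g\ne h$, we may name them so that some state has $(g,h)=(1,0)$. Let $A$ be the point mass at that state. There are two cases.

- Some state has $(g,h)=(0,1)$. Let $B$ be the point mass there, and put $q=1/2$.
- Otherwise $h\le g$. Both functions are non-constant, so there are states with values $(1,1)$ and $(0,0)$. Put $q=\eta$, and let $B$ give these states masses $q$ and $1-q$.

In both cases (4) equals $q$ whenever $Q=Q'$. Pushing $Q$ and $Q'$ to opposite extremes gives
$$\overline{\mathbb P}_{C^*}[f]\ge(2-3\eta)q,\qquad\underline{\mathbb P}_{C^*}[f]\le3\eta q.\tag{5}$$

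Apply Theorem 1 with $\varepsilon=\eta q$. If $H$ is 2-colourable, the upper probability in $C_H$ is at least $(2-4\eta)q$ and the lower probability is at most $4\eta q$. Otherwise both lie in $[(1-\eta)q,(1+\eta)q]$.

A small constant $\eta$ proves (a). For (b), take $\eta=2^{-|H|}$, where $|H|$ is the encoding length of $H$. The lower probabilities in the two cases differ by a factor of at least $2^{|H|-3}$, while $N$ is polynomial in $|H|$. ∎

### Proof of Theorem 4

(b) Fix $C$ of shape $t$ with $\overline{\mathbb P}_{C^*}[f]>r\,\overline{\mathbb P}_C[f]$. Fix $\varepsilon$ so small that
$$\overline{\mathbb P}_{C^*}[f]-\varepsilon\max f>r\big(\overline{\mathbb P}_C[f]+\varepsilon\max f\big).$$
The circuit $C_H$ has shape $t$. By Theorem 1, an $r$-approximation of $\overline{\mathbb P}_{C_H}[f]$ decides whether $H$ is 2-colourable.

(a) Since $\rho\le2^k$, it suffices to compute a $(1+\varepsilon')$-approximation of $\overline{\mathbb P}_{C^*}[f]$, where $\varepsilon'=\min\{1,\varepsilon/2^k\}$. Define $\nu$ and $\nu_n$ as in the proof of Theorem 1. Put $\lambda=1+1/\lceil2\nu/\varepsilon'\rceil$, so that $\lambda^\nu\le1+\varepsilon'$.

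Let $\tau\in(0,1]$ be a common lower bound on the weights of live elements and on the probabilities of both states at live terminals $\top$. Linear programming provides such a $\tau$ of polynomial bit length. In any PSDD compatible with the unfolding at $n$, a model of $n$ has probability at least $\tau^\nu$. Every non-zero marginal probability is therefore at least $\tau^\nu$.

Take the least $J$ with $\lambda^{-J}\le(\tau/\lambda)^\nu$, and use the grid $\{0\}\cup\{\lambda^{-j}:0\le j\le J\}$. A *grid vector* at $n$ assigns a grid value to each state of the query variables below $n$. It has a single entry if there are no such variables. There are at most $(J+2)^{2^k}$ grid vectors, which is polynomially many. In what follows, marginals are on these variables and inequalities are entrywise.

We compute a set $G_n$ of grid vectors for each live node. At a terminal, keep the vectors bounded above by the marginal of some member of its CS. At a decision node, keep $g$ if the following linear program in $\theta$ and $x\ge0$ is feasible:
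$$\theta\in\mathbb K_n,\qquad\sum_{a\in G_{p_i},\,b\in G_{s_i}}x_{iab}=\theta_i\quad(i\text{ live}),\qquad g\le\sum_{i,a,b}x_{iab}\;a\otimes b.$$
All this takes polynomial time. We prove two properties by induction; both are immediate at terminals.

*Every $g\in G_n$ is bounded above by the marginal of a member of $\mathbb U_n$.* The last sum in the program is the expectation of $\sum_i\theta_i\,a_i\otimes b_i$, where each pair $(a_i,b_i)$ is drawn with probabilities $x_{iab}/\theta_i$. The property follows from the induction hypothesis, (1) and convexity.

*If $Q$ is the marginal of a PSDD compatible with the unfolding at $n$, some $g\in G_n$ satisfies $g\ge\lambda^{-\nu_n}Q$.* Let $\theta$ be the parameters at $n$. Induction gives $a_i\in G_{p_i}$ and $b_i\in G_{s_i}$ with
$$\sum_i\theta_i\,a_i\otimes b_i\ge\lambda^{-(\nu_n-1)}Q.$$
Round the right-hand side down to the grid. By the choice of $J$, this loses at most a factor $\lambda$. The resulting vector belongs to $G_n$.

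By these two properties, $V=\lambda^\nu\max_{g\in G_{\rm root}}\langle g,f\rangle$ satisfies $\overline{\mathbb P}_{C^*}[f]\le V\le(1+\varepsilon')\,\overline{\mathbb P}_{C^*}[f]$. ∎

### Proof of Theorem 5

Write $f_S$ for the monotone event with minimal models $S$. Then
$$f_S=f_{S_0}\vee(Y_1\wedge f_{S_1}).$$
If $S_1=\{\boldsymbol0\}$, add the disjunct $Y_1$ to one formula in a cover of $f_{S_0}$, or use $Y_1$ alone if $S_0=\emptyset$. Otherwise, take a cover of $f_{S_0}$ together with the conjunctions of $Y_1$ with the members of a cover of $f_{S_1}$. Induction and (2) give $\rho\le\kappa\le c(S)$.

For the converse, let $D(S)$ be the set of states that are entrywise below some member of $S$.

**Lemma 2.** *Let $S\subseteq\{0,1\}^k\setminus\{\boldsymbol0\}$ be a non-empty antichain, and let $\varepsilon\in(0,1/2)$ be rational. There are an ordered CSDD $C$, with variable order $Y_1,Z_1,Z_1',Y_2,Z_2,Z_2',\dots,Y_k$, and a rational $w>0$ such that*
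$$\overline{\mathbb P}_C(S)\le(1+\varepsilon)w,\qquad\overline{\mathbb P}_C(\neg D(S))\le\varepsilon w,\qquad\overline{\mathbb P}_{C^*}(S)\ge(1-\varepsilon)\,c(S)\,w.$$

*Proof.* We use induction on $k$. Three cases are immediate.

- If $S=\{(1,\boldsymbol0)\}$, take the point mass at this state and $w=1$. This covers $k=1$.
- If $S_0\ne\emptyset$ and $S_1$ is $\emptyset$ or $\{\boldsymbol0\}$, then $c(S)=c(S_0)$. Make $Y_1$ surely false and continue, after padding, with the circuit for $S_0$.
- If $S_0=\emptyset$ and $S_1\ne\{\boldsymbol0\}$, then $c(S)=c(S_1)$. Make $Y_1$ surely true and continue likewise with the circuit for $S_1$.

In the remaining case, $S_0$ and $S_1$ are non-empty antichains without $\boldsymbol0$, and $c(S)=c(S_0)+c(S_1)$. Make the following choices in order.

1. Put $\varepsilon_0=\varepsilon/3$, and obtain $(C_0,w_0)$ for $S_0$ with precision $\varepsilon_0$.
2. Put $p=\varepsilon_0\min\{w_0,1\}$ and $\varepsilon_1=p\,\varepsilon_0$, and obtain $(C_1,w_1)$ for $S_1$ with precision $\varepsilon_1$.
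3. Put $w=\frac12\min\{w_0,pw_1\}$, $\delta_0=w/w_0$ and $\delta_1=w/(pw_1)$.

For $j=0,1$, let $m_j$ be a precise switch with weight $\delta_j$ on $C_j$ and the remaining weight on the point mass at $\boldsymbol0$. Let $s$ be an $\varepsilon_0$-free switch over $m_0$ and $m_1$. The root of $C$ is $\{(Y_1,s),(\neg Y_1,s)\}$, with precise weight $p$ on $Y_1$.

Since $s$ is shared, every compatible PSDD induces a mixture of two PMFs $Q_0$ and $Q_1$. Under $Q_j$, the variable $Y_1$ is true with probability $p$, independently of the others, which follow $\mathbb P_{m_j}$. It suffices to prove the two upper bounds for each $Q_j$. The states $(0,\boldsymbol0)$ and $(1,\boldsymbol0)$ lie in $D(S)\setminus S$, so the point mass at $\boldsymbol0$ contributes to neither bound.

For $Q_0$, split according to the value of $Y_1$ and use $p\le\varepsilon_0w_0$:
$$Q_0(S)\le\delta_0\big[(1+\varepsilon_0)w_0+p\big]\le(1+2\varepsilon_0)w,$$
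$$Q_0(\neg D(S))\le\delta_0\big[\varepsilon_0w_0+p\big]\le2\varepsilon_0w.$$

For $Q_1$, note that $S_0\cap D(S_1)=\emptyset$, because $S$ is an antichain. Also, if $\boldsymbol y\in D(S_1)$, then both $(0,\boldsymbol y)$ and $(1,\boldsymbol y)$ lie in $D(S)$. Hence
$$Q_1(S)\le\delta_1\big[p(1+\varepsilon_1)w_1+\varepsilon_1w_1\big]\le(1+2\varepsilon_0)w,$$
$$Q_1(\neg D(S))\le\delta_1\varepsilon_1w_1=\varepsilon_0w.$$

In $C^*$, let the copy of $s$ below $Y_1=j$ give weight $1-\varepsilon_0$ to $m_j$, and optimize the corresponding copy of $C_j^*$. This gives
$$\begin{aligned}\overline{\mathbb P}_{C^*}(S)&\ge(1-\varepsilon_0)\big[(1-p)\,\delta_0(1-\varepsilon_0)\,c(S_0)\,w_0+p\,\delta_1(1-\varepsilon_1)\,c(S_1)\,w_1\big]\\&\ge(1-\varepsilon_0)^3c(S)\,w\ \ge\ (1-\varepsilon)\,c(S)\,w.\qquad∎\end{aligned}$$

A model of $f$ that lies below a minimal model is itself minimal. So every model of $f$ belongs to $S$ or lies outside $D(S)$. The circuit of Lemma 2 therefore satisfies
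$$\frac{\overline{\mathbb P}_{C^*}[f]}{\overline{\mathbb P}_C[f]}\ge\frac{1-\varepsilon}{1+2\varepsilon}\,c(S).$$
Letting $\varepsilon\to0$ proves $\rho\ge c(S)$. These circuits are ordered, so the reduction in Theorem 4(b) produces ordered CSDDs. ∎

### Proof of Corollary 1

(a) Let $c_{j,k}$ be the value of (3) on the words of length $k$ with $j$ ones. Then $c_{1,k}=1$, and $c_{j,k}=0$ for $j>k$. For $2\le j\le k$ we have $c_{j,k}=c_{j,k-1}+c_{j-1,k-1}$. Hence $c_{j,k}=\binom{k-1}{j-1}$, and Theorem 5 gives the hardness.

By (2), it remains to show that $\kappa\le\binom{k-1}{j-1}$ for every shape. This is clear for $j=1$. For $j\ge2$, use induction on the shape, whose two subtrees have $l$ and $k-l$ leaves.

Take covers of "at least $j$ on the left" and "at least $j$ on the right", and join their formulae in pairs by $\vee$. This uses at most $\binom{k-2}{j-1}$ formulae. The events "at least $a$ on the left and at least $j-a$ on the right", for $0<a<j$, are covered by at most
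$$\sum_{a=1}^{j-1}\binom{l-1}{a-1}\binom{k-l-1}{j-a-1}=\binom{k-2}{j-2}$$
conjunctions. The total is at most $\binom{k-1}{j-1}$.

(b) Each prime implicant of $f$, conjoined with $\boldsymbol e$, is a $t$-formula for every $t$. So (2) achieves the stated factor.

For hardness, negate variables so that $\boldsymbol e$ is positive, and place its variables last in the order. Every minimal model of $f\wedge\boldsymbol e$ now ends in $1$. The first case of (3) can then occur only for words of length one, so $c(S)=|S|$. Apply Theorem 5. ∎

### Proof of Theorem 6

A $t$-formula with two or more models has two models at Hamming distance one. This is clear at a leaf, and follows by induction at a conjunction. At a disjunction, satisfy one side and flip a variable on the other. Parity has no two such models, so $\kappa=2^{k-1}$.

Parity does not conform to $t$, since its sections at a leaf are the two literals. Hence (5) gives $\rho\ge2$.

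For the upper bound, let $[L_n,U_n]$ be the range over $\mathbb U_n$ of the probability that the query variables below $n$ have odd parity. We construct, from the terminals upwards, a PSDD compatible with $C$ in which this probability $x_n$ satisfies
$$U_n/2\le x_n\le(1+L_n)/2.\tag{6}$$
At a terminal, take the point of $[L_n,U_n]$ nearest to $1/2$.

At a decision node, write $a*b=a(1-b)+(1-a)b$, and put $z_i=x_{p_i}*x_{s_i}$. Take any $a\in[L_{p_i},U_{p_i}]$ and $b\in[L_{s_i},U_{s_i}]$. By (6), there are $a',b'\in[0,1]$ with $x_{p_i}=(a+a')/2$ and $x_{s_i}=(b+b')/2$. Hence
$$z_i=\tfrac14\,(a*b+a*b'+a'*b+a'*b').$$

Let $\alpha,\alpha',\beta,\beta'$ be independent bits with means $a,a',b,b'$. The bit $\alpha\oplus\beta$ is the parity of the three bits $\alpha\oplus\beta'$, $\alpha'\oplus\beta$ and $\alpha'\oplus\beta'$. It therefore equals at least one of them. A union bound for each of its two values gives
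$$z_i\ge(a*b)/2,\qquad1-z_i\ge(1-a*b)/2.$$

By (1), parameters $\theta$ attaining $U_n$ thus satisfy $\sum_i\theta_iz_i\ge U_n/2$. Parameters attaining $L_n$ satisfy $\sum_i\theta_iz_i\le(1+L_n)/2$. The interval in (6) is non-empty and $\mathbb K_n$ is convex, so some $\theta\in\mathbb K_n$ places $\sum_i\theta_iz_i$ in that interval.

At the root, (6) gives $\overline{\mathbb P}_C[f]\ge\overline{\mathbb P}_{C^*}[f]/2$. ∎

### Proof of Theorem 7

Put $\gamma=\varepsilon/2$ and $\eta=\varepsilon^2/8$. Let $s$ be an $\eta$-free switch over the literals $E$ and $\neg E$. Let $C$ have root $\{(X,s),(\neg X,s)\}$, with precise weight $1-\gamma$ on $X$. This CSDD is ordered. Write $x$ and $e$ for the true states.

Every member of $\mathbb K(C)$ satisfies $\mathbb P(x,e)=(1-\gamma)\mathbb P(e)$, so it has $\mathbb P(x\mid e)=1-\varepsilon/2$. In the unfolding,
$$\underline{\mathbb P}_{C^*}(x\mid e)=\frac{(1-\gamma)\eta}{(1-\gamma)\eta+\gamma(1-\eta)}\le\frac{2\eta}{\gamma}=\frac\varepsilon2.$$

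Throughout $\mathbb K(C^*)$ we have $\mathbb P(e)\ge\eta$, so $\mathbb P(x\mid e)$ is uniformly continuous on this set. Apply Theorem 1 with a constant precision small enough to change this conditional probability by at most $\varepsilon/2$.

Then $\underline{\mathbb P}_{C_H}(x\mid e)$ is at most $\varepsilon$ if $H$ is 2-colourable, and at least $1-\varepsilon$ otherwise. By Theorem 1(a), in both cases $\underline{\mathbb P}_{C_H}(e)\ge\eta$, and Algorithm 4 of [1] computes $\underline{\mathbb P}_{C^*}(x\mid e)\le\varepsilon/2$. ∎

## References

[1] L. Mattei, A. Antonucci, D. D. Mauá, A. Facchini, J. Villanueva Llerena. Tractable inference in credal sentential decision diagrams. *International Journal of Approximate Reasoning*, 2020. arXiv:2008.08524.

[2] D. Kisa, G. Van den Broeck, A. Choi, A. Darwiche. Probabilistic sentential decision diagrams. *KR*, 2014.

[3] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. *IJCAI*, 2011.

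[4] A. Choi, G. Van den Broeck, A. Darwiche. Tractable learning for structured probability spaces: A case study in learning preference distributions. *IJCAI*, 2015.

[5] D. D. Mauá, F. G. Cozman, D. Conaty, C. P. de Campos. Credal sum-product networks. *ISIPTA*, PMLR 62:205–216, 2017.

[6] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research* 50:603–637, 2014.

[7] L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Efficient probabilistic model checking for relational reachability. arXiv:2505.16357, 2025.

[8] H. Wijk, B. Wang, M. Kwiatkowska. Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. arXiv:2205.05793, 2022.

[9] R. E. Berker, E. Tewolde, I. Anagnostides, T. Sandholm, V. Conitzer. The value of recall in extensive-form games. arXiv:2412.19659, 2024.

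[10] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[11] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research* 21:101–133, 2004.

[12] D. D. Mauá, C. P. de Campos, M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning* 53(8), 2012.

[13] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[14] R. L. Keeney, H. Raiffa. *Decisions with Multiple Objectives*. Wiley, 1976.

[15] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[16] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 2nd edition, 1981.
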